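# Quasi-Concave Programming with Arbitrarily Many Objectives: Finite Menus and Dominance Cone Characterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\ell$ upper semicontinuous quasi-concave objectives with values in $[0,1]$ on a compact convex set in $E^n$. They are compared by a closed convex dominance cone containing the nonnegative orthant. If the cone allows no objective more than $R$ times its share in some reference weighting, then at most $(64R/\varepsilon)^n$ nondominated solutions suffice to dominate every feasible point to within $\varepsilon\in(0,1)$. This bound involves neither $\ell$ nor any modulus of continuity, and for $R\ge2$ it is best possible apart from the constant 64. We characterize the families of cones, and the abstract notions of convexity, for which bounds independent of $\ell$ exist. We also show that a weighted average of any number of such objectives has at most $(64/\varepsilon)^n$ peaks separated by valleys deeper than $\varepsilon$.

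## 1. Introduction

Dominance cones, developed by Yu [22], reduce the Pareto-optimal set to the part which a decision maker needs to examine. Charnes, Huang, Rousseau, Sun and Wei [8] applied them to quasi-concave objectives. They pointed out that the single-objective theory of Arrow and Enthoven [3] does not carry over, because quasi-concavity is lost under addition. Local conditions then give little global information. Even in the numerical example of [8], the point $(6,5.8)$, retained by a test on the normals of the frontier, is dominated by $(0,10)$ under the chosen cone. Two questions therefore remain. How far does a dominance cone reduce a quasi-concave problem? And what global structure survives in a sum of quasi-concave functions?

The usual measure of the size of a multi-objective problem is the number of solutions needed to dominate all others approximately. The bound of Papadimitriou and Yannakakis [20] is exponential in the number of objectives. So are its refinement by Bazgan et al. [4] and the recent bound for convex outcome sets of Compton et al. [11]. The number of objectives can be eliminated if they share a Lipschitz constant, by using a grid. It can also be eliminated if their level sets have bounded Vapnik–Chervonenkis (VC) dimension, by Haussler's theorem [15]. Quasi-concavity supplies neither property in two or more variables. As for sums, two unimodal functions can already produce infinitely many local maxima [21], and finiteness results concern special families such as Gaussian mixtures [2].

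In this paper we answer both questions for bounded objectives. The worst-case number of solutions needed is determined, up to the constant in the base, as a function of the number of variables, the accuracy, and a cap on the weights. The number of objectives plays no role. For the Pareto cone, in contrast, no bound independent of the number of objectives exists. We then find exactly which families of cones and which classes of level sets permit such bounds. The same method bounds the number of well separated peaks of a weighted sum. As far as we know, no bounds independent of the number of objectives were previously available for these problems with general quasi-concave objectives in two or more variables.

## 2. Dominance Cones, Menus and Goals

This section fixes the definitions and collects three lemmas, all of which rest on known arguments.

Except in Theorem 4.2, $X\subset E^n$ is nonempty, compact and convex, with $n\ge1$. The objectives $f_i:X\to[0,1]$, $i\in L=\{1,\dots,\ell\}$, are upper semicontinuous and quasi-concave. Thus $f=(f_1,\dots,f_\ell)$ is $E^\ell_+$-quasi-concave in the terminology of [8]. We write $\Delta$ for the unit simplex of $E^\ell$, $\mathbf 1$ for the vector of ones, and $z_+$ for $\max(z,0)$.

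A *dominance cone* is a closed convex cone $W$ with $E^\ell_+\subset W\ne E^\ell$. Its set of *admissible weights* is
$$P=\{p\in\Delta:\ p\cdot z\ge0\text{ for all }z\in W\}.$$
Then $W=\{z:p\cdot z\ge0\text{ for all }p\in P\}$, and every nonempty closed convex $P\subset\Delta$ arises in this way.

**Definition 2.1:** A point $x\in X$ is *nondominated* if no $y\in X$ has $f(y)-f(x)\in W\setminus(-W)$.

For acute cones this agrees with the definition in [8].

**Definition 2.2:** A set $S\subset X$ is an *$\varepsilon$-menu* if for every $x\in X$ there is $s\in S$ with $f(s)+\varepsilon\mathbf 1-f(x)\in W$, that is,
$$p\cdot\big(f(x)-f(s)\big)\le\varepsilon\qquad\text{for all }p\in P. \tag{2.1}$$

Note that one point $s$ must serve for all admissible weights at once.

**Definition 2.3:** The *concentration* of $W$ is $R(W)=\sum_{i\in L}\max_{p\in P}p_i$.

This is the least $R$ for which some $w\in\Delta$ satisfies $p\le Rw$ for all $p\in P$. It lies between $1$ and $\ell$. For $1\le R\le\ell$, the *capped cone* $W_R$ has admissible weights $\{p\in\Delta:p_i\le R/\ell\text{ for all }i\}$, and its concentration is $R$.

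**Definition 2.4:** For a fixed $w\in\Delta$, put
$$d(x,y)=\sum_{i\in L}w_i\big(f_i(x)-f_i(y)\big)_+,\qquad \rho(x,y)=d(x,y)+d(y,x).$$
A set $S\subset X$ is a *$\delta$-cover* if every $x\in X$ has some $s\in S$ with $d(x,s)\le\delta$.

Thus $d(x,y)$ is the average loss in moving from $x$ to $y$, with no credit for gains, and $\rho$ is the weighted $\ell_1$ distance between outcomes. Both satisfy the triangle inequality.

A *goal* is a set $G=\{x\in X:f_i(x)\ge\tau\}$. It is compact and convex. A *random goal* is obtained by choosing $i$ with probability $w_i$ and, independently, $\tau$ uniformly in $(0,1]$. Then
$$d(x,y)=\Pr(x\in G,\ y\notin G). \tag{2.2}$$
If finitely many goals have a common point, their *solution* is the lexicographically least point of $X$ lying in all of them. The empty family is allowed. The solution is obtained by $n$ successive linear minimizations, and so depends measurably on the levels $\tau$.

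**Lemma 2.1:** For every $x\in X$ there is a nondominated $x'$ with $f(x')-f(x)\in W$.

**Proof:** Take $p^0$ in the relative interior of $P$. Let $x'$ maximize $p^0\cdot f$ on the compact set $\{y\in X:p\cdot f(y)\ge p\cdot f(x)\text{ for all }p\in P\}$. Suppose $f(y)-f(x')\in W\setminus(-W)$. Then $y$ belongs to that set, and $p\mapsto p\cdot(f(y)-f(x'))$ is nonnegative and not identically zero on $P$. It is therefore positive at $p^0$, a contradiction. Q.E.D.

**Lemma 2.2** (see [17]): A finite family of goals with a common point has a subfamily of at most $n$ goals with the same solution.

**Proof:** Let $s$ be the solution. The set $H$ of points of $X$ lexicographically smaller than $s$ is convex and misses the intersection of the goals. By Helly's theorem, some $n+1$ or fewer sets among $H$ and the goals have empty intersection. One of them is $H$, since all the goals contain $s$. The others form the required subfamily. Q.E.D.

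The next lemma is a sampling bound of the kind introduced by Clarkson [10]. Its proof is the block argument of Bousquet, Hanneke, Moran and Zhivotovskiy [5].

**Lemma 2.3:** Let $b$ be a positive integer and draw $2nb$ independent random goals. Let $T$ be the set of solutions of those subfamilies which have at most $n$ members and a common point. Then $|T|\le(2eb)^n$, and for each fixed $x\in X$ and $\delta>0$,
$$\Pr\big(d(x,s)>\delta\text{ for all }s\in T\big)\le(4e^{-\delta b})^n .$$

**Proof:** We have $|T|\le\sum_{j\le n}\binom{2nb}{j}\le(2eb)^n$. Let $s$ be the solution of all the drawn goals which contain $x$. By Lemma 2.2, $s\in T$.

Divide the draws into $2n$ blocks of length $b$. For a set $J$ of $n$ blocks, let $s_J$ be the solution of the goals in these blocks which contain $x$. Some $J$ includes the subfamily given by Lemma 2.2. For that $J$ we have $s_J=s$, so no goal outside $J$ contains $x$ and omits $s_J$.

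Now fix $J$ and condition on its goals. If $d(x,s_J)>\delta$, then by (2.2) the probability that none of the other $nb$ goals contains $x$ and omits $s_J$ is at most $e^{-\delta nb}$. There are at most $4^n$ choices of $J$. Q.E.D.

## 3. Quasi-Concave Programming with Many Objectives

When the goals are half-spaces, or semi-algebraic sets of bounded complexity, small covers follow from Haussler's theorem [15]. They are related to the "containers" of Braverman, Kol, Moran and Saxena [6] and of Dutta, Ghosh and Moran [13]. For arbitrary convex sets, the nearest results are weak $\varepsilon$-nets [1] and one-sided approximants [7]. These start from a distribution of points and give a guarantee for every convex set. We start from a distribution of convex sets and need a guarantee for every point.

Theorem 3.1 provides this guarantee. Theorems 3.2 and 3.3 give the existence and the construction of menus. Theorem 3.4 describes the nondominated frontier, and Theorem 3.5 treats weighted sums.

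**Theorem 3.1:** For every $w\in\Delta$ and $0<\delta\le1$ there is a $\delta$-cover with at most $(64/\delta)^n$ points.

**Proof:** Let $\nu(\delta)$ be the least size of a $\delta$-cover, and put $\Phi=\sup_{0<\delta\le1}\delta^n\nu(\delta)$.

We first check that $\Phi$ is finite. Consider the goals whose levels are positive multiples of $\delta$ not exceeding 1. There are at most $\ell/\delta$ of them. The solution $s$ of those which contain $x$ satisfies $f_i(s)\ge f_i(x)-\delta$ for every $i$. Lemma 2.2 therefore gives $\nu(\delta)\le(1+\ell/\delta)^n$, and so $\Phi\le(1+\ell)^n$.

We remove the dependence on $\ell$ by sampling and then repairing the failures, in the spirit of [9]. Let $S'$ be a $(\delta/2)$-cover of size $\nu(\delta/2)$. Apply Lemma 2.3 with $b=\lceil6/\delta\rceil\le7/\delta$. Call $x\in S'$ *missed* if $d(x,s)>\delta/2$ for all $s\in T$. Each point of $S'$ is missed with probability at most $(4e^{-3})^n\le5^{-n}$. Hence some draw misses at most $5^{-n}|S'|$ points.

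By the triangle inequality, $T$ together with the missed points is a $\delta$-cover. Thus
$$\nu(\delta)\le(14e/\delta)^n+5^{-n}\nu(\delta/2).$$
Multiplying by $\delta^n$ and taking the supremum gives $\Phi\le(14e)^n+(2/5)^n\Phi$. Since $\Phi$ is finite,
$$\Phi\le\tfrac53(14e)^n\le64^n.$$
Q.E.D.

The following consequence is in the multiplicative form used in [20].

**Corollary 1:** Let $g_1,\dots,g_\ell:X\to[1,B]$ be upper semicontinuous and quasi-concave. Let $1<\lambda\le B$ and $0<\delta\le1$. There is a set $S\subset X$ with
$$|S|\le\Big(\frac{64\ln B}{\delta\ln\lambda}\Big)^n$$
such that every $x\in X$ has some $s\in S$ with $\lambda g_i(s)\ge g_i(x)$ for all but at most $\delta\ell$ indices $i$.

**Proof:** Take a $(\delta\ln\lambda/\ln B)$-cover for $f_i=\ln g_i/\ln B$ with equal weights, and use Markov's inequality. Q.E.D.

**Theorem 3.2:** Let $W$ be a dominance cone, $R=R(W)$ and $0<\varepsilon\le1$. There is an $\varepsilon$-menu consisting of at most $(64R/\varepsilon)^n$ nondominated solutions.

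**Proof:** Put $w_i=R^{-1}\max_{p\in P}p_i$. Then
$$p\cdot\big(f(x)-f(s)\big)\le R\,d(x,s)\qquad\text{for all }p\in P. \tag{3.1}$$
Hence every $(\varepsilon/R)$-cover is an $\varepsilon$-menu. Take the cover given by Theorem 3.1 and replace each of its points by a nondominated solution as in Lemma 2.1. The replacement preserves (2.1). Q.E.D.

A menu provides a global test of approximate nondominance. For $Y\subset X$ let
$$\Gamma_Y(\bar x)=\sup_{y\in Y}\ \min_{p\in P}\ p\cdot\big(f(y)-f(\bar x)\big),$$
the largest margin by which a point of $Y$ dominates $\bar x$. If $S$ is an $\varepsilon$-menu, (2.1) gives $\Gamma_S\le\Gamma_X\le\Gamma_S+\varepsilon$ on all of $X$. The same set $S$ also contains an $\varepsilon$-maximizer of $p\cdot f$ for every $p\in P$.

**Theorem 3.3:** Let $R$, $w$ and $\varepsilon$ be as in Theorem 3.2 and its proof, and let $0<\eta<1$. Put
$$b=\Big\lceil\frac{2R}{\varepsilon}\Big(\ln\frac{512R}{\varepsilon}+\frac1n\ln\frac1\eta\Big)\Big\rceil .$$
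With probability at least $1-\eta$, the set $T$ of Lemma 2.3 is an $\varepsilon$-menu.

**Proof:** Put $\delta=\varepsilon/R$ and fix a $(\delta/2)$-cover $S'$ with at most $(128/\delta)^n$ points. By Lemma 2.3, the probability that some point of $S'$ is missed is at most $(512e^{-\delta b/2}/\delta)^n\le\eta$. If none is missed, $T$ is a $\delta$-cover, and (3.1) applies. Q.E.D.

This construction examines at most $2nb$ of the objectives. It solves at most $(2eb)^n$ lexicographic convex programs, each with at most $n$ goals.

When the admissible weights are also bounded below, the whole nondominated frontier is small.

**Theorem 3.4:** Suppose there are $w\in\Delta$, $a>0$ and $M\ge1$ such that $aw\le p\le Maw$ for all $p\in P$. Let $0<\varepsilon\le1$. Any set of nondominated solutions with pairwise distances $\rho>\varepsilon$ has at most $(128(1+M)/\varepsilon)^n$ members.

**Proof:** For all $x,y\in X$ and $p\in P$,
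$$p\cdot\big(f(y)-f(x)\big)\ge a\,d(y,x)-Ma\,d(x,y).$$
If $x$ is nondominated, the right side cannot be positive. Hence $\rho(x,y)\le(1+M)\,d(x,y)$ for all $y$. Take a $\delta$-cover from Theorem 3.1 with $\delta=\varepsilon/(2(1+M))$. Every nondominated solution is within $\rho$-distance $\varepsilon/2$ of a point of the cover, and no two members of the given set can share such a point. Q.E.D.

A single quasi-concave function has no valley between two peaks. The next theorem shows what remains of this property under addition.

**Theorem 3.5:** Let $w\in\Delta$, $F=w\cdot f$ and $0<\varepsilon\le1$. Let $Y\subset X$ be such that every path in $X$ joining two distinct points $x,x'\in Y$ contains a point where
$$F<\min\{F(x),F(x')\}-\varepsilon .$$
Then $|Y|\le(64/\varepsilon)^n$. For every positive integer $h<1/(n\varepsilon)$ there is an example with $|Y|=h^n$.

**Proof:** If $y$ lies on the segment from $x$ to $s$, quasi-concavity of each $f_i$ gives
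$$F(y)\ge\sum_iw_i\min\{f_i(x),f_i(s)\}=F(x)-d(x,s).$$
Suppose two points $x,x'\in Y$ had $d(x,s)\le\varepsilon$ and $d(x',s)\le\varepsilon$ for the same $s$. The broken line from $x$ through $s$ to $x'$ would contradict the hypothesis. The bound now follows from Theorem 3.1.

For the example take $X=[0,1]^n$, equal weights, and as objectives the indicator functions of the $nh$ sets
$$\{x\in X:x_c=a/h\},\qquad 1\le c\le n,\quad1\le a\le h. \tag{3.2}$$
Then $F=1/h$ on the grid $\{1/h,\dots,1\}^n$, and $F\le1/h-1/(nh)$ elsewhere. Let $Y$ be this grid. Q.E.D.

## 4. Characterization of Dominance Cones and Convexities

The results above use a property of the cone and a property of the level sets. We now determine exactly what is needed of each.

For the cone, we allow a small amount of weight to exceed the cap. Define
$$R_\delta(W)=\min\Big\{\sum_iu_i:\ u\ge0,\ \ \sum_i(p_i-u_i)_+\le\delta\text{ for all }p\in P\Big\}.$$
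Then $R_0(W)=R(W)$ and $R_\delta(W)\ge1-\delta$. Let $N(W,n,\varepsilon)$ be the least integer such that every program of Section 2 with $n$ variables and cone $W$ has an $\varepsilon$-menu of at most that size.

**Theorem 4.1:** For every dominance cone $W$ and $0<\varepsilon<1/3$,
$$\Big\lfloor\frac{\varepsilon^2R_{3\varepsilon}(W)}{16n}\Big\rfloor^n\ \le\ N(W,n,\varepsilon)\ \le\ \Big(\frac{128\,R_{\varepsilon/2}(W)}{\varepsilon}\Big)^n .$$

**Proof:** *Upper bound.* Let $u$ attain $U=R_{\varepsilon/2}(W)$, and put $w=u/U$. Since $p_i\le u_i+(p_i-u_i)_+$ and the objectives take values in $[0,1]$,
$$p\cdot\big(f(x)-f(s)\big)\le U\,d(x,s)+\varepsilon/2\qquad\text{for all }p\in P. \tag{4.1}$$
Apply Theorem 3.1 with $\delta=\varepsilon/(2U)$.

*Lower bound.* We look for many admissible weights which favor disjoint groups of objectives. Write $p(A)=\sum_{i\in A}p_i$. Now put $U=R_{3\varepsilon}(W)$ and $k=\lceil\varepsilon U/2\rceil$.

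Choose $p^1,\dots,p^k\in P$ successively as follows. The vector $u^j=(2/\varepsilon)\sum_{m<j}p^m$ has coordinate sum $2(j-1)/\varepsilon<U$. So there is $p^j\in P$ with $\sum_i(p^j_i-u^j_i)_+>3\varepsilon$. The set $B_j=\{i:p^j_i>u^j_i\}$ then satisfies
$$p^j(B_j)>3\varepsilon,\qquad\sum_{m<j}p^m(B_j)\le\varepsilon/2 .$$
The sets $A_j=B_j\setminus\bigcup_{m>j}B_m$ are disjoint, and
$$\sum_jp^j(B_j\setminus A_j)\le\sum_m\sum_{j<m}p^j(B_m)\le k\varepsilon/2 .$$
Hence at least $k/2$ indices $j$ have $p^j(A_j)>2\varepsilon$.

Mark each of these indices independently with probability $\varepsilon/2$. Given that $j$ is marked, the expected $p^j$-weight of the other marked sets $A_m$ is at most $\varepsilon/2$. That weight is therefore at most $\varepsilon$ with probability at least $1/2$. Taking expectations, we obtain a set $J$ of at least $k\varepsilon/8\ge\varepsilon^2U/16$ indices such that
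$$p^j(A_j)>2\varepsilon,\qquad\sum_{m\in J\setminus\{j\}}p^j(A_m)\le\varepsilon\qquad\text{for all }j\in J. \tag{4.2}$$

Let $h=\lfloor\varepsilon^2U/(16n)\rfloor$. We may assume $h\ge1$. Take $X=[0,1]^n$ and assign distinct indices $j\in J$ to the $nh$ sets (3.2). For each assigned $j$ and each $i\in A_j$, let $f_i$ be the indicator function of the corresponding set. Let all other objectives be zero.

Let $x$ be a point of the grid $\{1/h,\dots,1\}^n$, and let $s\ne x$. One of the sets (3.2), say the one with index $j$, contains $x$ but not $s$. By (4.2), $p^j\cdot(f(x)-f(s))>\varepsilon$. Every $\varepsilon$-menu must therefore contain all $h^n$ grid points. Q.E.D.

**Corollary 2:** Fix $n$, and let $\mathcal W$ be any family of dominance cones, with $\ell$ allowed to vary. Then $\sup_{W\in\mathcal W}N(W,n,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\sup_{W\in\mathcal W}R_\delta(W)$ is finite for every $\delta>0$.

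The Pareto cones fail this test, since $R_\delta(E^\ell_+)=(1-\delta)\ell$ for $\delta\le1$. For fixed $c>1$, the cones with admissible weights $\{p\in\Delta:\sum_ip_i^2\le c/\ell\}$ pass it, although their concentration is of order $\sqrt\ell$. Indeed, $(p_i-u_i)_+\le p_i^2/(4u_i)$, so the choice $u_i=c/(4\delta\ell)$ gives $R_\delta\le c/(4\delta)$.

We turn to the level sets. A *convexity* on an arbitrary nonempty set $X$ is a family $\mathcal C$ of subsets which contains $\emptyset$ and $X$ and is closed under intersections and nested unions. The *hull* of a set is the smallest member of $\mathcal C$ containing it. The *Radon number* is the least $r$ such that every set of $r$ points can be partitioned into two parts with intersecting hulls.

A function $X\to[0,1]$ is *$\mathcal C$-quasi-concave* if all its goals belong to $\mathcal C$. Menus, covers and (2.2) keep their meanings. This setting includes integer programs and single-peaked preferences on trees. Lemma 2.2 need not be available, so a different argument is required.

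Finite Radon number is known to characterize the existence of weak $\varepsilon$-nets (Moran and Yehudayoff [18], Holmsen and Lee [16]). We use the following theorem of Pálvölgyi [19]. *If the Radon number $r$ is finite, there is an integer $c=c(r)$ such that, for every $k$, any $ck$ points can be partitioned into $k$ parts whose hulls have a common point.*

**Theorem 4.2:** For a convexity $\mathcal C$ the following are equivalent.

(i) The Radon number $r$ is finite.

(ii) For every $\delta>0$ there is $N$ such that every finite family of $\mathcal C$-quasi-concave objectives, with any weights, has a $\delta$-cover of at most $N$ points.

(iii) There is $N$ such that every finite family of at least two $\mathcal C$-quasi-concave objectives has a $\frac15$-menu of at most $N$ points for the capped cone $W_2$.

When these conditions hold and $0<\varepsilon\le1$, there are $\varepsilon$-menus for every dominance cone $W$ whose size is bounded in terms of $r$, $\varepsilon$ and $R_{\varepsilon/2}(W)$ alone.

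**Proof:** *(i) implies (ii).* Rounding the objectives down to multiples of $\delta$ preserves $\mathcal C$-quasi-concavity. A $\delta$-cover for the rounded objectives is a $2\delta$-cover for the original ones. We may therefore assume that $f(X)$ is finite.

Put $F=w\cdot f$ and $M=1+2/\delta$. Call $x$ *stable* if $d(y,x)\le M\,d(x,y)$ for all $y$. Since $F(y)-F(x)=d(y,x)-d(x,y)$, this is equivalent to
$$F(y)-F(x)\le(M-1)\,d(x,y)\qquad\text{for all }y.$$
Given any $x$, let $x'$ maximize $F(y)-(M-1)\,d(x,y)$ over $y\in X$, as in Ekeland's principle [14]. The triangle inequality shows that $x'$ is stable. Comparison with $y=x$ gives $d(x,x')\le1/(M-1)=\delta/2$.

Let $Y$ be a maximal set of stable points with pairwise distances $\rho>\delta/2$. By the preceding paragraph, $Y$ is a $\delta$-cover. It remains to bound $|Y|$ in terms of $r$ and $\delta$.

Put $q=2c(r)$, and choose $k\ge2$ so large that
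$$\gamma=\Big(\frac{4(2q+1)}{k}\Big)^{1/(2q)}\quad\text{satisfies}\quad2(1+M)\gamma\le\delta/2 .$$
Let $G$ be a random goal. Divide $[0,1]$ into $k$ intervals of length $1/k$, and color each $2q$-element set $A\subset Y$ by the interval containing $\Pr(A\subset G)$. If $|Y|$ exceeds a number depending only on $q$ and $k$, Ramsey's theorem gives a set $Y'\subset Y$ of $qk$ points all of whose $2q$-element subsets have the same color. We show that no such $Y'$ exists.

By Pálvölgyi's theorem, $Y'$ splits into $2k$ parts whose hulls contain a common point $y$. At least $k$ of the parts have at most $q$ points. Keep $k$ such parts and distribute the remaining points among them. This partitions $Y'$ into $k$ parts of exactly $q$ points, each with $y$ in its hull.

Let $\alpha$ be the fraction of the points of $Y'$ which lie in $G$, and let $\beta$ be the fraction of the $k$ parts which are contained in $G$. Each of $\mathbb E\alpha^{2q}$, $\mathbb E(\alpha^q\beta)$ and $\mathbb E\beta^2$ is the probability that $G$ contains a certain random list of $2q$ points of $Y'$. The three lists consist, respectively, of $2q$ independent uniform points, of $q$ such points and an independent uniform part, and of two independent uniform parts.

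In each case the list has a repetition with probability at most $2q/k$. Lists without repetition all have the same color. So the three expectations lie within $(2q+1)/k$ of a common number, and
$$\mathbb E(\alpha^q-\beta)^2\le4(2q+1)/k=\gamma^{2q}.$$
If $G$ contains a part, it contains $y$. Thus $y\notin G$ implies $\beta=0$. By (2.2) and Jensen's inequality,
$$\frac1{|Y'|}\sum_{x\in Y'}d(x,y)=\mathbb E\big(\alpha\,1_{\{y\notin G\}}\big)\le\Big(\mathbb E\big(\alpha^{2q}1_{\{\beta=0\}}\big)\Big)^{1/(2q)}\le\gamma .$$
Hence two distinct points $x,x'\in Y'$ have $d(x,y)+d(x',y)\le2\gamma$. Both are stable, so
$$\rho(x,x')\le\rho(x,y)+\rho(x',y)\le2(1+M)\gamma\le\delta/2 .$$
This contradicts the choice of $Y$. Thus (ii) holds with $N$ depending only on $r$ and $\delta$. The last assertion of the theorem follows from (4.1).

*(ii) implies (iii).* This follows from (3.1) with $\delta=1/10$.

*(iii) implies (i).* Let $Y$ be a nonempty finite set with no partition into two parts whose hulls meet. Take as objectives the indicator functions of the hulls of the $\ell=2^{|Y|}$ subsets $A\subset Y$. Complementary subsets have disjoint hulls, so each point of $X$ lies in at most $\ell/2$ of the hulls.

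For $x\in Y$, the uniform weighting of the subsets containing $x$ is admissible for $W_2$. Hence a menu point serving $x$ is omitted by at most $\ell/10$ of their hulls. There are $3\ell/4$ subsets containing at least one of two given points of $Y$. A menu point serving both would therefore lie in at least $3\ell/4-\ell/5>\ell/2$ hulls, which is impossible. So $|Y|\le N$, and $r\le N+1$. Q.E.D.

## 5. Two Illustrative Examples

The first example shows why the covers must be one-sided. Let $X$ be a regular polygon with an even number $k\ge4$ of vertices. Take as objectives the indicator functions of the convex hulls of all $2^k$ sets of vertices, with equal weights.

Each vertex is Pareto-optimal, since it alone satisfies its own singleton objective. Any two vertices are at distance $\rho=1/2$. As $k$ grows, the Pareto frontier therefore contains arbitrarily many widely separated outcomes, although there are only two variables. In particular, Theorem 3.4 has no analogue for the Pareto cone, and the VC dimension of the goals is unbounded.

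On the other hand, the center of the polygon lies in the hull of every set containing two opposite vertices. It satisfies all but a fraction at most $(3/4)^{k/2}$ of the objectives. The center alone is thus a $(3/4)^{k/2}$-cover.

The second example shows that only the constant in Theorem 3.2 can be improved.

**Theorem 5.1:** Let $n\ge1$, $R\ge2$ and $0<\varepsilon<1$. For some $\ell\ge R$ there is a program in $n$ variables for which every $\varepsilon$-menu with respect to $W_R$ has at least $(R/(16\varepsilon))^n$ points.

**Proof:** Put $\delta=\varepsilon/R$ and $\theta=5\pi\delta$. We may assume $\delta<1/16$. On the unit sphere of $E^{n+1}$, a cap of angular radius $\theta$ has normalized measure
$$\frac{\int_0^\theta\sin^{n-1}t\,dt}{\int_0^\pi\sin^{n-1}t\,dt}\le\frac{\theta^n/n}{2/n}=\frac{\theta^n}2 .$$
A maximal set of directions with mutual angles at least $\theta$ therefore has at least $2\theta^{-n}$ members, and some open hemisphere contains at least half of them. Rotating and projecting centrally, we obtain a finite set $Y\subset E^n$ with $|Y|\ge\theta^{-n}\ge(16\delta)^{-n}$ such that the vectors $(y,1)$, $y\in Y$, have mutual angles at least $\theta$. Let $X$ be the convex hull of $Y$.

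Choose $k$ hyperplanes $\{x:a\cdot(x,1)=0\}$, with the vectors $a$ independent and uniform on the sphere. Almost surely none of them meets $Y$ and no $n+1$ of them have a common point. Each separates two given points of $Y$ with probability at least $\theta/\pi=5\delta$. By the law of large numbers, for large $k$ we may fix them so that every pair in $Y$ is separated by more than $4\delta k+n$ of them. The $\ell=2k$ objectives are the indicator functions of the closed half-spaces which they bound.

Suppose $s$ serves $y\in Y$ in the sense of (2.1), and let $v$ be the number of hyperplanes strictly separating $y$ from $s$. Exactly $k$ objectives equal 1 at $y$, and $v$ of these vanish at $s$. Since $R\ge2$, some admissible weight is supported on these $k$ objectives and gives total weight $\min\{1,Rv/(2k)\}$ to the $v$ which vanish. Hence $v\le2\delta k$.

A hyperplane separating two points of $Y$ either contains $s$ or strictly separates $s$ from one of them. If $s$ served both points, at most $4\delta k+n$ hyperplanes would separate them, contrary to the construction. Every $\varepsilon$-menu therefore has at least $|Y|$ points. Q.E.D.

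## 6. Concluding Remarks

A weighted sum of quasi-concave objectives need not be quasi-concave, but it retains a strong global property. For objectives with values in $[0,1]$, a bounded number of points suffices so that every feasible point can move in a straight line to one of them with small average loss. A dominance cone of bounded concentration converts this average statement into approximate dominance. For a cap $R\ge2$, the worst-case menu size over all numbers of objectives lies between $(R/(16\varepsilon))^n$ and $(64R/\varepsilon)^n$.

Two quantitative questions are left open. The bound in Theorem 4.2 comes from Ramsey's theorem, and we do not know whether it can be made polynomial in $1/\delta$ for every convexity of finite Radon number. For integer programs a polynomial bound does hold. The proof of Theorem 3.1 uses the dimension only through Lemma 2.2, and by Doignon's theorem [12] the Helly number for integer points of convex sets is $2^n$. The theorem therefore holds on the integer points of $X$ with exponent $2^n-1$. The best exponent in that case remains to be found.

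## References

[1] Alon, N., Bárány, I., Füredi, Z. and Kleitman, D. J., "Point Selections and Weak ε-Nets for Convex Hulls", *Combinatorics, Probability and Computing* 1 (1992).

[2] Améndola, C. and Rodriguez, J. I., "A Ridgeline Correspondence Criterion: The Number of Modes of a Gaussian Mixture Is Finite", arXiv:2608.28558, 2026.

[3] Arrow, K. J. and Enthoven, A. C., "Quasi-Concave Programming", *Econometrica* 29 (1961).

[4] Bazgan, C., Herzel, A., Ruzika, S., Thielen, C. and Vanderpooten, D., "Approximating Multiobjective Optimization Problems: How Exact Can You Be?", arXiv:2305.15142, 2023.

[5] Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N., "Proper Learning, Helly Number, and an Optimal SVM Bound", *Conference on Learning Theory*, 2020.

[6] Braverman, M., Kol, G., Moran, S. and Saxena, R. R., "Convex Set Disjointness, Distributed Learning of Halfspaces, and LP Feasibility", arXiv:1909.03547, 2019.

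[7] Bukh, B. and Nivasch, G., "One-Sided Epsilon-Approximants", in *A Journey Through Discrete Mathematics*, Springer, 2017.

[8] Charnes, A., Huang, Z. M., Rousseau, J. J., Sun, D. B. and Wei, Q. L., "Cone Quasi-Concave Multi-Objective Programming: Theory and Dominance Cone Constructions", *Research Report CCS 606*, Center for Cybernetic Studies, The University of Texas at Austin, 1988.

[9] Chazelle, B. and Friedman, J., "A Deterministic View of Random Sampling and Its Use in Geometry", *Combinatorica* 10 (1990).

[10] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", *Journal of the ACM* 42 (1995).

[11] Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N., "Ratio Covers of Convex Sets and Optimal Mixture Density Estimation", arXiv:2602.16142, 2026.

[12] Doignon, J.-P., "Convexity in Cristallographical Lattices", *Journal of Geometry* 3 (1973).

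[13] Dutta, K., Ghosh, A. and Moran, S., "Uniform Brackets, Containers, and Combinatorial Macbeath Regions", *Innovations in Theoretical Computer Science*, 2022.

[14] Ekeland, I., "On the Variational Principle", *Journal of Mathematical Analysis and Applications* 47 (1974).

[15] Haussler, D., "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik–Chervonenkis Dimension", *Journal of Combinatorial Theory, Series A* 69 (1995).

[16] Holmsen, A. F. and Lee, D., "Radon Numbers and Fractional Helly Theorems", *Israel Journal of Mathematics* 241 (2021).

[17] Matoušek, J., *Lectures on Discrete Geometry*, Springer, New York, 2002.

[18] Moran, S. and Yehudayoff, A., "On Weak ε-Nets and the Radon Number", *Discrete and Computational Geometry* 64 (2020).

[19] Pálvölgyi, D., "Radon Numbers Grow Linearly", *Discrete and Computational Geometry* 68 (2022).

[20] Papadimitriou, C. H. and Yannakakis, M., "On the Approximability of Trade-offs and Optimal Access of Web Sources", *41st Symposium on Foundations of Computer Science*, 2000.

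[21] Polyanskiy, Y. and Wu, Y., "Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models", arXiv:2008.08244, 2020.

[22] Yu, P. L., "Cone Convexity, Cone Extreme Points, and Nondominated Solutions in Decision Problems with Multiobjectives", *Journal of Optimization Theory and Applications* 14 (1974).
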